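\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\title{The OR-complexity of the classical Hough transform is $n^{5/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\maketitle

\begin{abstract}
The classical Hough transform sums an $n\times n$ image along the digital straight lines with integer elevation and intercept. We determine the exponent of its circuit complexity when the operation is boolean $\vee$ or maximum: $\Omega(n^{5/2})$ operations are necessary, and $O(n^{5/2+\varepsilon})$ suffice for every $\varepsilon>0$. The previously published bounds were $\Omega(n^2\log n)$ and $O(n^{8/3})$. The lower bound also holds for circuits of additions and for monotone boolean circuits. The upper bound uses idempotence and is not claimed for additions.
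\end{abstract}

\section{Introduction}

The Radon transform integrates a function on the plane along straight lines. Its most direct discretization, the classical Hough transform, sums an $n\times n$ image along rounded lines. Putting $N=n-1$ and $[t]=\lfloor t+\frac12\rfloor$, we use the elevation-intercept family from~\cite{ensemble}:
\begin{equation}\label{lines}
Y=\left[\frac{E}{N}X\right]+S,\qquad E\in\{0,1,\dots,N\},\quad S\in\mathbb Z .
\end{equation}
The other three ranges of slopes are obtained by reflections. The image meets $\Theta(n^2)$ of these lines, and summing each separately takes $\Theta(n^3)$ operations.

Nearly quadratic algorithms are known if the lines may be distorted. The fast Hough transform~\cite{brady} uses $O(n^2\log n)$ additions and has logarithmic deviation. Kazimirov and Nikolaev~\cite{superpixel} achieve bounded deviation with $O(n^2\log^3 n)$ additions.

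For the exact lines~(\ref{lines}) a polynomial gap has remained. Khanipov~\cite{source} proved an $\Omega(n^2\log n)$ lower bound for a class of strip patterns containing them. His proof bounds the OR-complexity, in which addition is replaced with $\vee$. He asked for better lower bounds and for subcubic circuits, and then constructed circuits with $O(n^3/\log n)$ additions~\cite{ensemble}. Nikolaev et al.~\cite{asd} reduced this to $O(n^{8/3})$. We know of no better published bound in either direction, even for $\vee$.

In this paper we prove that the OR-complexity of~(\ref{lines}) is $\Omega(n^{5/2})$ and $O(n^{5/2+\varepsilon})$ for every $\varepsilon>0$. Thus for these lines the bound of~\cite{source} can be raised by a factor $\sqrt n/\log n$, and no argument which passes through OR-complexity can give a larger exponent. The circuits work for any commutative idempotent semigroup, so they also compute the maxima of a grayscale image along all the lines.

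The lower bound applies gate counting in the style of Nechiporuk, Mehlhorn and Pippenger (see~\cite{CLB}) to the pixels which only just belong to a line. Concentrating on points near the boundary is familiar from halfspace range searching~\cite{BCP}.

For the upper bound we regard a circuit as a nondeterministic program which walks from a pixel to a line. The size of the circuit is essentially the number of memory states. To save memory, the program forgets a part of its data and guesses it again whenever it is needed. A convexity argument, similar to that of Behrend~\cite{behrend}, shows that a walk with a wrong guess still ends at a line through the starting pixel. Such walks only duplicate terms, which is harmless for $\vee$. Savings due to idempotence were found earlier in range searching~\cite{AMM} and for tensor products of matrices~\cite{find}. The program does its arithmetic in small space by a theorem of Williams~\cite{williams}.

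Section~\ref{prelim} gives the definitions and the cited theorems. Section~\ref{lower} proves the lower bound. Section~\ref{geometry} prepares the geometry for the upper bound, section~\ref{circuit} builds the circuit, and section~\ref{conclusion} lists the remaining questions.

\section{Line patterns and complexity}\label{prelim}

We follow the model of~\cite{source}. The {\slshape pixels} are the points $p=(X,Y)\in\{0,\dots,N\}^2$, each carrying a variable. A {\slshape pattern} is a non-empty set of pixels. A {\slshape circuit} is a directed acyclic graph with one input per pixel and one output per pattern, in which every non-input node sums its predecessors. It computes a pattern set $\mathcal T$ if every output equals the sum over its pattern.

\begin{definition}
$\mathrm{OR}(\mathcal T)$ and $\mathrm{SUM}(\mathcal T)$ are the least numbers of edges in a circuit computing $\mathcal T$ over $(\{0,1\},\vee)$ and $(\mathbb N,+)$ resp. $\mathrm{OR2}(\mathcal T)$ and $\mathrm{SUM2}(\mathcal T)$ are the least numbers of binary gates. $\mathrm{MON}(\mathcal T)$ is the least number of binary $\vee$ and $\wedge$ gates computing the disjunctions over all patterns of $\mathcal T$.
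\end{definition}

A circuit computes $\mathcal T$ over $\vee$ if and only if the inputs having a path to the output $T$ are exactly the pixels of $T$. A circuit for $+$ has this property, and a gate of fanin $d$ can be replaced by $d-1$ binary gates. Hence
\begin{equation}\label{order}
\mathrm{MON}\leqslant\mathrm{OR2}\leqslant\mathrm{OR}\leqslant\mathrm{SUM},\qquad \mathrm{OR2}\leqslant\mathrm{SUM2}.
\end{equation}

We identify line~(\ref{lines}) with the integer point $\ell=(E,S)$ of a second plane and denote its set of pixels by $T_\ell$. At most $2n^2$ lines have $T_\ell\ne\varnothing$, and their patterns form the set $\Ln$. Define the {\slshape gap}
$$
\delta(p,\ell)=\frac{EX}{N}+S-Y+\frac12+\frac1{4N}.
$$
At integer arguments $\delta$ is an odd multiple of $1/(4N)$, which gives

\begin{proposition}\label{gap}
A pixel $p$ belongs to $T_\ell$ if and only if $0<\delta(p,\ell)<1$. At integer arguments the distance from $\delta$ to the nearest integer is at least $1/(4N)$.\qed
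\end{proposition}

The following known results are used without proof.

\begin{theorem}[Pick's formula; Andrews~\cite{andrews}]\label{lattice}
A convex polygon of area $A$ whose integer points are not collinear contains at most $2A+2$ of them. A convex polygon of area $A>0$ with integer vertices has $O(A^{1/3})$ vertices.
\end{theorem}

\begin{theorem}[Eisenbrand and Rote~\cite{ER}]\label{ip}
An integer linear program with two variables, a bounded number of constraints and $t$-bit coefficients can be solved in bit complexity $t\log^{O(1)}t$.
\end{theorem}

As usual, bit complexity is time on a multitape Turing machine. The same bound holds for multiplication and for division with remainder of $t$-bit integers. The next theorem builds on the tree evaluation algorithm of Cook and Mertz~\cite{CM}.

\begin{theorem}[Williams~\cite{williams}]\label{space}
A language decided by a multitape Turing machine in time $f(t)\geqslant t$ on inputs of length $t$ is also decided by a deterministic machine with read-only input and work space $O\bigl(\sqrt{f(t)\log f(t)}\bigr)$.
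\end{theorem}

Throughout the paper $n$ is assumed to be sufficiently large.

\section{Marked pixels and the lower bound}\label{lower}

Suppose that a subset $M_\ell\subseteq T_\ell$ of {\slshape marked} pixels is chosen for every line meeting the image.

\begin{definition}
A set of pixels $U$ serves a line $\ell$ if $U\subseteq T_\ell$ and $|U\cap M_\ell|\geqslant2$.
\end{definition}

\begin{lemma}\label{counting}
If no set serves more than $\mu>0$ lines, then $\mathrm{MON}(\Ln)\geqslant\mu^{-1}\sum_\ell(|M_\ell|-1)$.
\end{lemma}
\begin{proof}
For a node $g$ let $U_g$ be the set of pixels $p$ such that $g=1$ on the image whose only non-zero pixel is $p$. Fix $\ell$ with $|M_\ell|\geqslant2$. Call $g$ {\slshape quiet} if $g=0$ on the image which is $0$ on $T_\ell$ and $1$ elsewhere. By monotonicity, $U_g\subseteq T_\ell$ for quiet $g$.

For each $p\in M_\ell$ walk backwards from the output $T_\ell$ through quiet nodes $g$ with $p\in U_g$, as in~\cite{KW}. At an $\vee$ gate both predecessors are quiet and at least one has $p$ in its set. At an $\wedge$ gate both have $p$ in their sets and at least one is quiet. So the walk can be continued until it reaches the input $p$.

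The union of these walks contains a rooted tree with $|M_\ell|$ leaves, which branches at $|M_\ell|-1$ gates. Each such gate $g$ lies on two of the walks, so $U_g$ serves $\ell$. Summing over $\ell$ counts every gate at most $\mu$ times.
\end{proof}

Put $q=\lceil N^{1/3}\rceil$ and $\eta=1/(16q)$, and let $\|t\|$ be the distance from $t$ to the nearest integer. Call $z\in\{0,\dots,N-1\}$ {\slshape good} if $\|iz/N\|>2\eta$ for $i=1,\dots,q$. We mark a pixel $p=(X,Y)$ of a line $\ell=(E,S)$ if $X$ and $E$ are good and $\delta(p,\ell)<\eta$.

\begin{proposition}\label{many}
$\sum_\ell|M_\ell|=\Omega(n^{8/3})$.
\end{proposition}
\begin{proof}
As $z$ runs over $0,\dots,N-1$, the fractional part of $iz/N$ takes every multiple of $d/N$ exactly $d$ times, where $d=\gcd(i,N)$. So the number of times it falls into a given arc of length $\alpha$ differs from $\alpha N$ by at most $d$. In particular, at most $q(4\eta N+q)=N/4+q^2$ numbers are not good.

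Call $(X,E)\in\{0,\dots,N-1\}^2$ close if the fractional part of $\delta$, which depends only on $X$ and $E$, is less than $\eta$. If one coordinate is fixed to $z$, the number of close pairs differs from $\eta N$ by at most $\gcd(z,N)$. Also $\sum_z\gcd(z,N)\leqslant\sum_{d\mid N}N\leqslant2N^{3/2}$. Hence the number of close pairs with both coordinates good is at least
$$
\eta N^2-2\eta N(N/4+q^2)-6N^{3/2}=\Omega(n^{5/3}).
$$
For each such pair and each of the $n$ values of $Y$, the pixel $(X,Y)$ is marked on one line of elevation $E$.
\end{proof}

\begin{lemma}\label{few}
Every set of pixels serves $O(n^{1/6})$ lines.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the set of lines served by $U$, and assume $m=|\Lambda|\geqslant3$. Write $\ell(\xi)=E\xi/N+S$. Take $\ell\in\Lambda$ and two of its marked pixels in $U$, with abscissas $X<X'$. Since $\|E(X'-X)/N\|<\eta$ and $E$ is good, $X'-X>q$.

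We claim that on $[X+q/3,X+2q/3]$ the line $\ell$ is strictly below every other line $\ell'=(E',S')$ of $\Lambda$. Both pixels lie in $T_{\ell'}$, so the affine function $f=\ell'-\ell$ exceeds $-\eta$ at $X$ and $X'$, and thus on $[X,X+q]$. Suppose that $f\leqslant0$ somewhere in the middle third of this interval. Then the slope of $f$ is less than $3\eta/q$ in absolute value. This yields $|E'-E|<3\eta N/q\leqslant q$ and $|f(X)|<2\eta$. As $X$ is good, $E'=E$. Then $|S'-S|=|f(X)|<1$, so $\ell'=\ell$, and the claim follows.

Let $w$ be the difference between the extreme abscissas in $U$, and $w'$ the difference between the extreme elevations in $\Lambda$. The intervals from the claim are pairwise disjoint, so $m\leqslant3w/q$.

The claim also shows that every $\ell\in\Lambda$ is the unique minimizer over $\Lambda$ of a linear function of $(E,S)$. So the convex hull of $\Lambda$ has $m$ vertices. For any fixed $p\in U$ this hull lies in the strip $0<\delta(p,\cdot)<1$, and therefore has area at most $w'$. By theorem~\ref{lattice}, $m^3=O(w')$.

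Finally, any two lines of $\Lambda$ differ by less than $1$ at both extreme abscissas of $U$, so $ww'<2N$. Multiplying the two estimates for $m$ gives $m^4=O(N/q)=O(n^{2/3})$.
\end{proof}

From lemmas~\ref{counting} and~\ref{few}, proposition~\ref{many} and inequalities~(\ref{order}) we obtain

\begin{theorem}\label{lowerthm}
For $L\in\{\mathrm{MON},\mathrm{OR},\mathrm{OR2},\mathrm{SUM},\mathrm{SUM2}\}$, $\;L(\Ln)=\Omega(n^{5/2})$.\qed
\end{theorem}

\section{Blocks and windows}\label{geometry}

We first split the transform into $O(n^2)$ blocks with $O(\sqrt n)$ pixels and lines each, so that only one of the inequalities $0<\delta<1$ matters in a block. The goal will then be a nearly linear circuit for each block. Let $\sigma$ be either $\delta$ or $1-\delta$, extended to real points $p$ and $\ell$. It is affine in each of these two arguments.

\begin{definition}
A frame for $\sigma$ consists of rational affine coordinates $(x,u)$ in the plane of pixels and $(e,v)$ in the plane of lines such that
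$$
\sigma=\kappa\,(v-u+xe)
$$
for some $\kappa>0$. Its pixel box is $\{0\leqslant x\leqslant1,\ 0\leqslant u\leqslant1\}$ and its line box is $\{0\leqslant e\leqslant1,\ -1\leqslant v\leqslant4\}$.
\end{definition}

On the product of the boxes $-2\kappa\leqslant\sigma\leqslant5\kappa$. The {\slshape shift} of a frame by an integer triple $\tau=(a,b,h)$ has coordinates
\begin{equation}\label{shift}
x'=x-a,\qquad u'=u-bx'-h,\qquad e'=e-b,\qquad v'=v+ae-h.
\end{equation}
Since $v'-u'+x'e'=v-u+xe$, it is a frame with the same $\kappa$. Its boxes have the same areas.

\begin{proposition}\label{cover}
If $0<\sigma(p,\ell)\leqslant3\kappa$, then $p$ and $\ell$ lie in the boxes of the frame shifted by $a=\lfloor x\rfloor$, $b=\lfloor e\rfloor$, $h=\lfloor u-b(x-a)\rfloor$.
\end{proposition}
\begin{proof}
We have $x',u',e'\in[0,1]$, and so $v'=\sigma/\kappa+u'-x'e'\in[-1,4]$.
\end{proof}

\begin{proposition}\label{blocks}
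There are $O(n^2)$ frames, called blocks, with the following properties.
\begin{enumerate}
\item A pixel $p$ belongs to $T_\ell$ if and only if for some block $p$ and $\ell$ lie in its boxes and $\sigma(p,\ell)>0$.
\item Each box has area and horizontal extent $O(\sqrt n)$, and its integer points have distinct first coordinates ($X$ or $E$ resp.).
\end{enumerate}
\end{proposition}
\begin{proof}
Put $W=\lceil\sqrt N\rceil$. The coordinates
$$
x=X/W,\qquad u=\pm6Y,\qquad e=\pm6WE/N,\qquad v=\pm6S+\mathrm{const}
$$
form a frame with $\kappa=1/6$. The upper signs are for $\sigma=\delta$ and the lower signs for $\sigma=1-\delta$. If $p\in T_\ell$, then $0<\sigma(p,\ell)\leqslant1/2$ for one of the two functions, and proposition~\ref{cover} applies. The shift it gives has $|a|,|b|=O(\sqrt n)$ and $|h|=O(n)$. Take all these shifted frames as blocks.

Conversely, $\sigma\leqslant5/6$ on the boxes of a block, so there $\sigma>0$ implies $0<\delta<1$. The boxes are parallelograms of horizontal extents $W$ and $N/(6W)$, with vertical sides $1/6$ and $5/6$. This gives the second property.
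\end{proof}

Fix an integer $k\geqslant1$ and put $s=\lceil n^{1/k}\rceil$. From now on all asymptotic notation may depend on $k$. Fix a block and denote its pixel and line boxes by $P_0$ and $Q_0$.

We will enclose a pixel and a line in chains of {\slshape windows} $P_0\supseteq P_1\supseteq\dots\supseteq P_J$ and $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_J$. A window is a closed convex polygon or a segment, and single points count as segments. Let $\Gamma_j$ be the maximum of $|\sigma|$ on $P_j\times Q_j$. It is attained at a pair of vertices. Step $j$ of a chain is specified by a {\slshape message} $\omega_j$ and has a {\slshape weight} $R_j$. There are two kinds of steps.

\medskip
\noindent{\slshape Zoom.} The message is a triple $\tau\in\mathcal A=\{0,\dots,s\}^2\times\{-s,\dots,s^2\}$, and the weight is $s^3$. In the current frame, which initially is the block, multiply $x,e$ by $s$ and $u,v$ by $s^2$. Then shift by $\tau$. The result becomes the current frame, and the windows are intersected with its boxes.

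\medskip
\noindent{\slshape Cut.} This step needs one of the windows to be a segment. We describe it for $P_{j-1}$; for $Q_{j-1}$ the two planes exchange roles. The weight is a power of two $R_j\leqslant2s$, and the message is an integer with $|\omega_j|\leqslant R_j$. Parametrize the segment affinely as $z(t)$, $0\leqslant t\leqslant s$. Let $\ell^*$ be a vertex of $Q_{j-1}$ at which $\Gamma_{j-1}$ is attained, and let $\theta\in[0,s]$ minimize $|\sigma(z(t),\ell^*)|$. Put $i=\lfloor\theta\rfloor+\omega_j$, which must lie in $\{0,\dots,s-1\}$. The new windows are
\begin{equation}\label{cut}
[z(i),z(i+1)]\qquad\text{and}\qquad\{\ell'\in Q_{j-1}: |\sigma(z(i),\ell')|\leqslant3\Gamma_{j-1}/s\}.
\end{equation}

\medskip
At the end of a step either window may also be {\slshape trimmed}, that is, replaced with the segment joining its lexicographically first and last integer points. All ties and orientations are resolved lexicographically.

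The {\slshape type} of a chain records its length, the kind and weight of every step, which window is cut and which are trimmed. Given the block and the type, $P_j$ and $Q_j$ are functions of $\omega_1,\dots,\omega_j$, possibly undefined. We put
$$
m_j=\frac{\sqrt n}{R_1R_2\cdots R_j}.
$$
Call a type {\slshape admissible} if $J\leqslant2k$, $m_J\geqslant s^{-3}$, and all zooms precede all cuts. There are $\log^{O(1)}n$ admissible types.

\begin{lemma}\label{chain}
For any integer points $p\in P_0$, $\ell\in Q_0$ with $\sigma(p,\ell)>0$ there is a chain of admissible type such that
\begin{enumerate}
\item $p\in P_J$ and $\ell\in Q_J$;
\item for every $j$, each of $P_j$ and $Q_j$ contains $O(s^3m_j)$ integer points;
\item $m_J\leqslant1$ or $\sigma(p,\ell)\geqslant\Gamma_J/s^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Make steps until property 3 holds. Zoom if both windows are two-dimensional, and cut otherwise. After each step trim every window whose integer points are collinear, which loses none of them. The windows are nested, so zooms precede cuts. Step $j$ is made only if $m_{j-1}>1$, so $m_j\geqslant s^{-3}$.

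Consider a zoom from a frame with constant $\kappa$. We have $\sigma(p,\ell)<\Gamma_{j-1}/s^3\leqslant5\kappa/s^3$, and the rescaled frame has constant $\kappa/s^2$. Proposition~\ref{cover} gives a triple which keeps $p$ and $\ell$ in the windows, and this triple lies in $\mathcal A$. The areas of the boxes are divided by $s^3$, so they are $O(m_j)$. As $\sqrt n\leqslant s^{k/2}$, there are at most $k$ zooms.

Consider a cut, say of $P_{j-1}$, and write $\Gamma=\Gamma_{j-1}$. Choose $i$ with $p\in[z(i),z(i+1)]$. This defines $\omega_j$, and we let $R_j$ be the least power of two which is at least $\max(1,|\omega_j|)$. For any $\ell'\in Q_{j-1}$ the function $\sigma(\cdot,\ell')$ varies by at most $2\Gamma/s$ on the new segment. Since $\sigma(p,\ell)<\Gamma/s^3$, the second set in~(\ref{cut}) contains $\ell$. For the same reason $\Gamma_j\leqslant5\Gamma/s$. By proposition~\ref{gap} we always have $1/(4N)\leqslant\sigma(p,\ell)\leqslant\Gamma_j\leqslant1$, so there are at most $k$ cuts. Thus the type is admissible.

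Next we show that a cut multiplies the length or area of each window by $O(1/R_j)$. For $P_{j-1}$ the factor is $1/s\leqslant2/R_j$. For $Q_{j-1}$ we may assume $R_j\geqslant4$, and then $|i-\theta|\geqslant|\omega_j|-1\geqslant R_j/2$. The function $g(t)=|\sigma(z(t),\ell^*)|$ on $[0,s]$ has maximum $\Gamma$ and has the form $g(\theta)+\gamma|t-\theta|$ with $\gamma\geqslant0$. Hence
$$
g(i)\geqslant\frac{|i-\theta|}{s}\bigl(g(\theta)+\gamma s\bigr)\geqslant\frac{R_j\Gamma}{2s}.
$$
So the affine function $f=\sigma(z(i),\cdot)$ has $F=\max_{Q_{j-1}}|f|\geqslant R_j\Gamma/(2s)$.

A strip $|f|\leqslant c$ contains at most a fraction $8c/F$ of the window. Indeed, if $c<F/2$ and the strip meets the window, then the range of $f$ on the window has length at least $F/2$. This settles the case of a segment. For a polygon use in addition that its area is at least half the product of its width across the strip and its longest chord parallel to the strip. With $c=3\Gamma/s$ the fraction is at most $48/R_j$.

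The number of steps is bounded, so every two-dimensional window at level $j$ has area $O(m_j)$. It has $O(m_j+1)$ integer points, by proposition~\ref{blocks} for $j=0$ and by theorem~\ref{lattice} for $j>0$. A window which becomes a segment at step $j$ lies in its predecessor, and so has $O(m_{j-1})=O(s^3m_j)$ integer points. At each later step its length shrinks at least in proportion to $m_j$, up to a constant factor. As $s^3m_j\geqslant1$, property 2 follows.
\end{proof}

\section{Traces and the upper bound}\label{circuit}

The program for a block will hold the messages $\omega_1,\dots,\omega_j$ and the name of one integer point of $P_j$ or $Q_j$. A name should take roughly $m_j$ values and a message roughly as many values as its weight, so that the product is roughly $\sqrt n$. We arrange these two things in turn.

For names we use fingerprints modulo random primes, as in~\cite{KR}. Let $\pi_1,\dots,\pi_{k+5}$ be distinct primes in $[s,2s]$. For an admissible type put $q_j=\pi_1\cdots\pi_i$, where $i$ is the least integer with $s^i\geqslant s^4m_j$. Then
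$$
q_j\mid q_{j-1},\qquad s^4m_j\leqslant q_j=O(s^5m_j).
$$
Let $P_j[\rho]$ be the lexicographically first integer point of $P_j$ whose first coordinate is congruent to $\rho$ modulo $q_j$, if there is one. Define $Q_j[\rho]$ in the same way.

\begin{proposition}\label{primes}
For every block there is a list of $O(\log n)$ sequences of primes with the following property. For each pair $p=(X,Y)$, $\ell=(E,S)$ as in lemma~\ref{chain}, and the chain constructed for it there, some sequence in the list gives $P_j[X]=p$ and $Q_j[E]=\ell$ for all $j$.
\end{proposition}
\begin{proof}
Choose the sequence uniformly at random. The first coordinates of two distinct integer points of a window differ by a non-zero integer of absolute value at most $n\leqslant s^k$. At most $k$ of the $\Omega(s/\log s)$ primes in $[s,2s]$ divide it. So $q_j$ divides it with probability at most $\log^{O(1)}n/(s^4m_j)$. By property 2 of lemma~\ref{chain}, a given pair fails with probability at most $\log^{O(1)}n/s<1/2$. There are $O(n)$ pairs in the block, so $O(\log n)$ independent choices work for all of them with positive probability.
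\end{proof}

A cut has at most $3R_j$ possible messages, as required. A zoom, however, has about $s^4$ messages and weight only $s^3$. We therefore store its message incompletely.

\begin{definition}
The trace of $\tau=(a,b,h)\in\mathcal A$ at time $\lambda\in\{1,2,\dots\}$ is
$$
\tr_\lambda(\tau)=(\lambda,\ \ b\bmod5,\ \ a+\lambda b,\ \ 2h+\lambda b^2).
$$
\end{definition}

There are $O(D^3s^3)$ traces with $\lambda\leqslant D$. Each belongs to at most $s+1$ triples, because $b$ and the trace determine $a$ and $h$. To {\slshape store} a triple $\tau_0$ is to replace it with $\tr_1(\tau_0)$. To {\slshape read} a stored trace with time $\lambda$ is to guess any $\tau_\lambda\in\mathcal A$ having this trace, use it, and replace the trace with $\tr_{\lambda+1}(\tau_\lambda)$.

Geometrically, the last two entries of a trace describe a concave parabola passing through $(a,h)$ with slope $b$. A reading guesses the point of contact and flattens the parabola there. The parabola can only rise, and a wrong guess lifts it strictly above the original point. The next lemma makes this precise.

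\begin{lemma}\label{harmless}
Let $\tau_0,\dots,\tau_r\in\mathcal A$ be not all equal, and let $\tr_\lambda(\tau_{\lambda-1})=\tr_\lambda(\tau_\lambda)$ for $\lambda=1,\dots,r$. Take any frame. If $p$ lies in the pixel box of its shift by $\tau_0$ and $\ell$ lies in the line box of its shift by $\tau_r$, then $\sigma(p,\ell)>0$.
\end{lemma}
\begin{proof}
Write $\tau_\lambda=(a_\lambda,b_\lambda,h_\lambda)$ and $d_\lambda=b_\lambda-b_r$. Equality of the traces gives
$$
a_{\lambda-1}-a_\lambda=\lambda(b_\lambda-b_{\lambda-1}),\qquad
2(h_\lambda-h_{\lambda-1})=\lambda(b_{\lambda-1}^2-b_\lambda^2).
$$
All $d_\lambda$ are divisible by $5$. They are not all zero, for otherwise the triples would coincide. Summing by parts and using $d_r=0$, we get
$$
a_0-a_r=-\sum_{\lambda=0}^{r-1}d_\lambda,\qquad
h_r-h_0+(a_0-a_r)b_r=\frac12\sum_{\lambda=1}^{r}\lambda(d_{\lambda-1}^2-d_\lambda^2)=\frac12\sum_{\lambda=0}^{r-1}d_\lambda^2 .
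$$
Let $(x',u')$ be the coordinates of $p$ after the shift by $\tau_0$, and $(e',v')$ those of $\ell$ after the shift by $\tau_r$. Substituting~(\ref{shift}),
\begin{align*}
\sigma(p,\ell)/\kappa
&=h_r-h_0+(a_0-a_r)b_r+(a_0-a_r)e'-d_0x'+(v'-u'+x'e')\\
&\geqslant\sum_{\lambda=0}^{r-1}\Bigl(\frac12d_\lambda^2-2|d_\lambda|\Bigr)-2 .
\end{align*}
Every non-zero $d_\lambda$ contributes at least $5/2$ to the sum, so the right side is positive.
\end{proof}

One more object is needed to pass from the pixel to the line at the end of a chain. Triangulate $P_J$ from its lexicographically first vertex, treating a segment as one degenerate triangle. Divide each triangle into $(2s^3)^2$ congruent triangles by lines parallel to its sides. A {\slshape certificate} is either the number of one of these small triangles or, only if $m_J\leqslant1$, a residue $\rho$ modulo $q_J$. It designates a set $C$, which is the small triangle or the single point $P_J[\rho]$ resp. There are $O(s^6)$ certificates.

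\begin{lemma}\label{blockcircuit}
For every block there is a directed acyclic graph with at most $s^{12}n^{1/2+o(1)}$ edges, whose inputs and outputs are the integer points of $P_0$ and $Q_0$ resp., and in which a path from $p$ to $\ell$ exists if and only if $\sigma(p,\ell)>0$.
\end{lemma}
\begin{proof}
For every admissible type and every sequence of primes from proposition~\ref{primes}, consider the following nondeterministic program. It starts from $p=(X,Y)$ with $\rho=X\bmod q_0$, and keeps no other record of $p$. As $q_0$ exceeds the horizontal extent of the box, $P_0[\rho]=p$. A run is abandoned if a test fails or involves an undefined object.

\begin{enumerate}
\item For $j=1,\dots,J$: guess $\omega_j$ and test that $P_j[\rho]=P_{j-1}[\rho]$. Then reduce $\rho$ modulo $q_j$. If step $j$ is a zoom, store $\omega_j$ as a trace; otherwise keep it in full.
\item Guess a certificate and test that $P_J[\rho]\in C$. Erase $\rho$ and guess a new residue $\rho$ modulo $q_J$. Test that $\sigma(\cdot,Q_J[\rho])\geqslant0$ at the vertices of $C$. Erase the certificate.
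\item For $j=J,\dots,1$: if step $j$ is a zoom, read its trace once more and keep the resulting triple in full as $\omega_j$, discarding the trace. Guess a lifting of $\rho$ to a residue modulo $q_{j-1}$. Test that $Q_j[\rho]=Q_{j-1}[\rho]$. Erase $\omega_j$.
\end{enumerate}
The run ends at the output $\ell=Q_0[\rho]$.

\medskip
\noindent{\slshape Performing the tests.} The input of a test at level $j$ (level $J$ in stage 2) consists of $n$, $s$, the block, the type, the moduli, the messages $\omega_1,\dots,\omega_j$, the residue and possibly the certificate. We write it in fields of fixed width, $O(\log n)$ bits in total.

All windows have $O(1)$ vertices. Hence a test takes a bounded number of arithmetic operations, comparisons and roundings on rationals with $O(\log n)$ bits, together with a bounded number of integer programs in two variables. The latter are used for trimming and, after the substitution $X=\rho+q_jX'$, for finding $P_j[\rho]$, and likewise $Q_j[\rho]$. By theorem~\ref{ip} the time is $\log n\,(\log\log n)^{O(1)}$.

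By theorem~\ref{space}, a machine with read-only input performs the test in work space $(\log n)^{1/2+o(1)}$. It has $n^{o(1)}$ configurations and halts in $n^{o(1)}$ steps. The program simulates this machine without writing out its input. Whenever the machine needs a bit of a stored triple, the program reads the trace and passes on the corresponding bit of the guessed triple, all in one move.

Call a stored message {\slshape consistent} in a run if all its readings return the triple that was stored. Runs in which all messages are consistent make at most $D=n^{o(1)}$ moves. The program counts its moves and abandons any run which exceeds $D$ moves or the work space bound.

\medskip
\noindent{\slshape Size.} Take the memory states as nodes and the moves as edges. The move counter makes this graph acyclic. The block, the type and the primes are fixed. The counter, the place in the program and the configuration of the machine take $n^{o(1)}$ values.

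During iteration $j$ of stage 1 or 3, the first $j-1$ messages or their traces take at most
$$
n^{o(1)}R_1\cdots R_{j-1}=n^{1/2+o(1)}/m_{j-1}
$$
values. The residue takes $O(s^5m_{j-1})$ values, and $\omega_j$ or its trace at most $s^4n^{o(1)}$. During stage 2 the messages take at most $n^{1/2+o(1)}/m_J$ values, the residue $O(s^5m_J)$, and the certificate $O(s^6)$. So there are at most $s^{11}n^{1/2+o(1)}$ states.

A deterministic move is determined by the state before it, and a reading has at most $s+1$ outcomes. Any other guess only adds information, so such a move is determined by the state after it. Hence there are at most $s^{12}n^{1/2+o(1)}$ edges. Joining the graphs of all $\log^{O(1)}n$ programs at their inputs and outputs preserves this bound.

\medskip
\noindent{\slshape Every required path exists.} Let $\sigma(p,\ell)>0$. Take the chain from lemma~\ref{chain} and suitable primes from proposition~\ref{primes}. Guess the messages of this chain and read them consistently. From the middle of stage 2 onwards guess the residues of $E$. The tests of stages 1 and 3 then succeed.

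If $m_J\leqslant1$, use the certificate $C=\{p\}$. Otherwise $\sigma(p,\ell)\geqslant\Gamma_J/s^3$, and we use a small triangle containing $p$. On it $\sigma(\cdot,\ell)$ varies by at most $2\Gamma_J/(2s^3)$, and so is non-negative. In both cases the tests of stage 2 succeed.

\medskip
\noindent{\slshape No other path exists.} Consider a completed run from $p$ to $\ell$. If all stored messages are consistent, all tests were evaluated correctly on the same chain. They show that $p\in C$ and that $\sigma(\cdot,\ell)\geqslant0$ on $C$. By proposition~\ref{gap}, $\sigma(p,\ell)>0$.

Otherwise let $j$ be the least index of an inconsistent message. Let $\tau_0$ be the triple stored for it, and $\tau_1,\dots,\tau_r$ its successive readings. The last reading is the one made at the start of iteration $j$ of stage 3. Steps $1,\dots,j$ are zooms, and $\omega_1,\dots,\omega_{j-1}$ are consistent. These messages determine the rescaled frame to which step $j$ applies its shift.

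The tests at levels $1,\dots,j$ in stages 1 and 3 read only the traces of $\omega_1,\dots,\omega_{j-1}$, since $\omega_j$ is held in full when they use it. So these tests were evaluated correctly, whatever happened between them. Those of stage 1 show that $p$ lies in the pixel box of the shift by $\tau_0$. Those of stage 3 show that $\ell$ lies in the line box of the shift of the same frame by $\tau_r$. By lemma~\ref{harmless}, $\sigma(p,\ell)>0$.
\end{proof}

\begin{theorem}\label{main}
For $L\in\{\mathrm{OR},\mathrm{OR2},\mathrm{MON}\}$ and every $\varepsilon>0$,
$$
L(\Ln)=\Omega(n^{5/2})\qquad\text{and}\qquad L(\Ln)=O(n^{5/2+\varepsilon}).
$$
\end{theorem}
\begin{proof}
The lower bound is theorem~\ref{lowerthm}. For the upper bound join the graphs of lemma~\ref{blockcircuit} for all blocks at their common inputs and outputs. Keep only the inputs which are pixels of the image, and one line~(\ref{lines}) for each pattern of $\Ln$. Delete the internal nodes lying on no path between them. By proposition~\ref{blocks}, a path from $p$ to $\ell$ exists exactly when $p\in T_\ell$, so the circuit computes $\Ln$ over $\vee$. Its size is at most
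$$
O(n^2)\cdot s^{12}n^{1/2+o(1)}=n^{5/2+12/k+o(1)}.
$$
It remains to take $k>12/\varepsilon$ and apply~(\ref{order}).
\end{proof}

\section{Conclusion}\label{conclusion}

The Hough transform along the lines~(\ref{lines}) has OR-complexity $n^{5/2+o(1)}$, and allowing $\wedge$ gates does not change the exponent. The polynomial excess over $n^2$ is the price of exact rounding, since patterns with bounded deviation can be summed in $O(n^2\log^3n)$ operations~\cite{superpixel}.

We have not determined the exponent for additions. It lies between $5/2$ and the $8/3$ of~\cite{asd}. Our circuits may join a pixel to a line by many paths, so they do not compute sums. By theorem~\ref{main}, a larger lower exponent would need a method which distinguishes $+$ from $\vee$.

The factor $n^{o(1)}$ in our construction is far too large for practical image sizes. It would be interesting to know whether it can be made polylogarithmic, and whether the exponent $5/2$ persists for other parametrizations of lines, such as the one by angle and distance.

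\begin{thebibliography}{99}
\bibitem{andrews} G.~E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. {\slshape Trans. Amer. Math. Soc.} 106 (1963), 270--279.
\bibitem{AMM} S.~Arya, T.~Malamatos, D.~M. Mount. On the importance of idempotence. {\slshape Proc. STOC}, 2006.
\bibitem{behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. {\slshape Proc. Natl. Acad. Sci. USA} 32 (1946), 331--332.
\bibitem{brady} M.~L. Brady. A fast discrete approximation algorithm for the Radon transform. {\slshape SIAM J. Comput.} 27 (1998), 107--119.
\bibitem{BCP} H.~Br\"onnimann, B.~Chazelle, J.~Pach. How hard is half-space range searching? {\slshape Discrete Comput. Geom.} 10 (1993), 143--155.
\bibitem{CM} J.~Cook, I.~Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. {\slshape Proc. STOC}, 2024.
\bibitem{ER} F.~Eisenbrand, G.~Rote. Fast 2-variable integer programming. {\slshape Proc. IPCO}, LNCS 2081, 2001, 78--89.
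\bibitem{find} M.~Find, M.~G\"o\"os, M.~J\"arvisalo, P.~Kaski, M.~Koivisto, J.~H. Korhonen. Separating OR, SUM, and XOR circuits. arXiv:1304.0513, 2013.
\bibitem{CLB} S.~Jukna, I.~Sergeev. Complexity of linear boolean operators. {\slshape Found. Trends Theor. Comput. Sci.} 9 (2013), 1--123.
\bibitem{KW} M.~Karchmer, A.~Wigderson. Monotone circuits for connectivity require super-logarithmic depth. {\slshape SIAM J. Discrete Math.} 3 (1990), 255--265.
\bibitem{KR} R.~M. Karp, M.~O. Rabin. Efficient randomized pattern-matching algorithms. {\slshape IBM J. Res. Dev.} 31 (1987), 249--260.
\bibitem{superpixel} D.~Kazimirov, D.~Nikolaev. A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images. arXiv:2509.00231, 2025.
\bibitem{source} T.~M. Khanipov. Computational complexity lower bounds of certain discrete Radon transform approximations. arXiv:1801.01054, 2018.
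\bibitem{ensemble} T.~M. Khanipov. Ensemble computation approach to the Hough transform. arXiv:1802.06619, 2018.
\bibitem{asd} D.~Nikolaev, E.~Ershov, A.~Kroshnin, E.~Limonova, A.~Mukovozov, I.~Faradzhev. On a fast Hough/Radon transform as a compact summation scheme over digital straight line segments. {\slshape Mathematics} 11(15), 2023.
\bibitem{williams} R.~R. Williams. Simulating time with square-root space. {\slshape Proc. STOC}, 2025.
\end{thebibliography}

\end{document}
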